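\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Dec{\boldsymbol D}
\def\Enc{\boldsymbol E}
\def\TV{\mathrm{TV}}
\def\WP{\mathrm{WP}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{A Distortion Threshold for the Computational Advantage of Latent Diffusion Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

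\begin{abstract}
We prove that diffusion in a latent space can be superpolynomially cheaper than diffusion in the data space, and we locate the distortion of the encoder--decoder pair at which this advantage appears. The data are the decoded image of a $k$-dimensional Gaussian, and both maps are $(1+\epsilon)$-Lipschitz. For every fixed $\alpha\in(0,1]$ we construct an efficiently computable pair with $\epsilon=O(1/\log k)$ for which every polynomial-size network has data-space score error at least $k^{1-\alpha}$. The data-space Schr\"odinger bridge driven by any such network with clipped output ends far from the data, while the latent bridge is exact. We assume only that one-way functions exist, and this assumption is necessary. For a black-box pair the lower bounds hold unconditionally, up to size $\exp(k^{\alpha/6})$. Conversely, if $\epsilon\le k^{-\delta}$ for any fixed $\delta>0$, simulated annealing computes the data-space score with polynomially many calls to the decoder, which need not be smooth. The proof rests on a principle that turns log-concavity at typical points into global mixing.

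\vspace{0.4cm}\noindent{\bf KEY WORDS}: Latent diffusion, Schr\"odinger bridge, Encoder-decoder, Computational separation, Weak Poincar\'e inequality.
\end{abstract}

\section{Introduction}
Many large diffusion models do not operate on the data themselves. They encode the data, run the diffusion on the codes, and decode the result \cite{RBL}. Experiments indicate that the change of representation can help even when it is lossless \cite{XZHH}.

Jiao, Kang, Lin, Liu and Zuo \cite{JKL} set out to explain this benefit. They combine a pre-trained Lipschitz encoder and decoder with a Schr\"odinger bridge that starts from noised data, and they obtain rates governed by the latent dimension. However, diffusion in the data space also adapts to the intrinsic dimension \cite{OAS,CHZW,TY,ADR}. Its discretization error even adapts to the best autoencoder that exists, without access to it \cite{AB}. These results therefore do not separate the two approaches. They leave open the cost of representing the score, and hence the following questions.

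\smallskip
{\it Can an encoder--decoder pair make diffusion feasible when no small network can do it in the data space? How much must the pair distort distances for this to happen?}
\smallskip

We study both questions for a standard Gaussian latent law in $\R^k$ and a pair of $(1+\epsilon)$-Lipschitz maps with zero reconstruction error. The latent score is then linear. The paper makes three contributions.
\begin{itemize}
\item We prove a separation with $\epsilon=O(1/\log k)$. The data manifold is then asymptotically isometric to Euclidean space, yet no small network approximates its score or carries a noised sample back to a nearby point of it. The network may have any architecture, may be trained on unlimited data, and may call the encoder and the decoder. For polynomial-time pairs, such a separation exists if and only if one-way functions exist.
\item We prove that there is no superpolynomial separation when $\epsilon\le k^{-\delta}$, for any fixed $\delta>0$ and any polynomial ambient dimension. Thus dimension reduction alone does not produce the advantage, and the critical distortion is $1+k^{-o(1)}$.
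\item We introduce a local-to-global principle for conditional laws (Lemma \ref{lem:lg}). It implies that for every $C^1$, $k^{-\gamma}$-Lipschitz map $g$, with $\gamma>0$ fixed, the posterior of a standard Gaussian $Z$ given $g(Z)$ plus standard Gaussian noise satisfies a weak Poincar\'e inequality with a dimension-free constant. No other structure of $g$ is used.
\end{itemize}

\subsection{Related work}
Besides the statistical analyses above, Gu et al.\ \cite{GML} relate the difficulty of latent denoising to Fisher information and to the geometry of the encoder. We know of no earlier superpolynomial separation between latent and data-space diffusion for a pair of bounded distortion, and of no earlier threshold in the distortion.

Several hardness results for diffusion are known. Learning a score from samples can be cryptographically hard \cite{CCL,Son}. This does not exclude a small network that represents it, and in \cite{Son} such a network exists. Ghio et al.\ \cite{GDKZ} and Montanari and Vu \cite{MV} show that hard phases of denoising obstruct diffusion samplers. The closest result is \cite{MV}, which treats an easily sampled law of sparse low-rank matrices under a conjectured information--computation gap. Gupta et al.\ \cite{GJP} use one-way functions to show that conditioning on an extra measurement can be hard although the unconditional score is easy. We borrow from them the idea of storing bits in a phase that noise erases, which goes back to lattice smoothing \cite{MR}. Our construction hides entire latent coordinates in this way inside an almost isometric embedding, and it makes the unconditional score hard. The logarithmic spiral and the dyadic rigidity argument that we use are classical; see John \cite{Joh}.

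On the algorithmic side, the passage from weak Poincar\'e inequalities to simulated annealing follows Huang, Mohanty, Rajaraman and Wu \cite{HMRW}. They establish such inequalities for spherical spin glasses by computations specific to that model. Our induction uses the two-scale variance decomposition \cite{GOVW}, together with the bootstrap between Poincar\'e constants and third moments from stochastic localization \cite{Eld,Che}. Lemma \ref{lem:lg} is the new step that lets the induction close for an arbitrary Lipschitz map.

\subsection{Notations}
The latent dimension, written $d^*$ in \cite{JKL}, is $k$, and all asymptotics are as $k\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\TV$ for total variation. The letters $Z,G,G',G'',\widetilde G$ denote independent standard Gaussian vectors, with $Z\in\R^k$.

A quantity is \emph{negligible} if it is $O(k^{-C})$ for every $C$. The symbol $\nu$ denotes a negligible quantity that may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. By Markov's inequality, a nonnegative variable with negligible mean is negligible w.o.p. Constants, polynomial bounds and negligible terms depend only on the exponents fixed in each statement. In particular, they are uniform over the maps involved.

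\subsection{Outlines}
Section \ref{sec:pre} collects the background. Section \ref{sec:method} describes the hard pair and the annealing algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\textbf{Schr\"odinger Bridge and Score Error.}
Let $X\sim p$, let $\mathbf b$ be an independent Brownian motion, and let $q_v$ be the density of $Y_v=X+\mathbf b_v$. The bridge of \cite{JKL} is the time reversal of this process:
\[
\mathrm dx_t=\sigma^2\nabla\log q_{(1-t)\sigma^2}(x_t)\,\mathrm dt+\sigma\,\mathrm d\mathbf b_t,\qquad x_0\sim q_{\sigma^2},\quad t\in[0,1].
\]
Given $x_0=y$, its endpoint has the law of $X$ given $Y_{\sigma^2}=y$. Tweedie's formula reads $\E[X\mid Y_v=y]=y+v\nabla\log q_v(y)$. For a possibly randomized function $\mathbf s$ and an interval $I$, put
\[
\mathcal L_I(\mathbf s)=\int_I\E\|\mathbf s(v,Y_v)-\nabla\log q_v(Y_v)\|^2\,\mathrm dv .
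\]
For $I=[k^{-2},1]$ this is, up to normalization, the loss of \cite{JKL} with $\sigma=1$ and stopping time $1-k^{-2}$. The next estimate is standard \cite{CCL,EMS}; we prove this form of it in Appendix \ref{app:aux}.

\begin{proposition}\label{prop:disc}
Let $\E\|X\|^2<\infty$ and $I=[v_-,v_+]$. Split $[1/v_+,1/v_-]$ into cells of length $h$. For every $\mathbf s$ there are $v_0>v_1>\cdots$, with one $1/v_i$ in each cell, such that the chain
\begin{equation}\label{eq:chain}
y_0\sim q_{v_0},\qquad y_{i+1}=y_i+(v_i-v_{i+1})\mathbf s(v_i,y_i)+\sqrt{(v_i-v_{i+1})v_{i+1}/v_i}\;G_i
\end{equation}
satisfies $\mathrm{KL}\big((Y_{v_i})_i\,\|\,(y_i)_i\big)\le h\tr\Cov(X)+\mathcal L_I(\mathbf s)$.
\end{proposition}

\begin{definition}[Networks]
A \emph{network} is a Boolean circuit that may use random bits and that reads and writes real numbers in finite precision. Its size is its number of wires. This covers ReLU networks, U-Nets and transformers with arbitrary finite-precision weights. A \emph{black-box network} may also contain gates that evaluate the encoder or the decoder to a requested precision.
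\end{definition}

\begin{definition}[One-way function]
A polynomial-time computable family $F:\{\pm1\}^\lambda\to\{\pm1\}^\lambda$ is \emph{one-way} if every polynomial-size family of circuits, given $F(x)$ for uniform $x$, finds a preimage with probability $\lambda^{-\omega(1)}$. Requiring equal input and output lengths is no loss of generality.
\end{definition}

\begin{proposition}[\cite{GGKT}]\label{prop:gt}
For all large $\lambda$ there is a permutation $F$ of $\{\pm1\}^\lambda$ such that every circuit of size at most $2^{\lambda/5}$ with $F$-gates inverts $F$ with probability at most $2^{-\lambda/5}$.
\end{proposition}

\begin{definition}[Weak Poincar\'e inequality]
A \emph{test function} is a $C^1$ function $\phi$ with $|\phi|\le1$ and $\|\nabla\phi\|\le1$. For a law $\pi$, put
\[
\Delta_c(\pi)=\sup_{\phi\text{ test}}\Big\{\Var_\pi\phi-c\int\|\nabla\phi\|^2\mathrm d\pi\Big\}\in[0,1].
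\]
A pair $(Z,Y)$ satisfies $\WP(c)$ if $\E\Delta_c(\pi_Y)$ is negligible, where $\pi_Y$ is the law of $Z$ given $Y$.
\end{definition}
By scaling, the inequality extends with a negligible error to all $\phi$ with $|\phi|,\|\nabla\phi\|\le k^{O(1)}$. Also, $\Delta_c$ is $O(1+c)$-Lipschitz in total variation. Hence, for $c\le k^{O(1)}$, the property $\WP(c)$ survives a negligible change of the joint law in total variation.

\section{Method}\label{sec:method}
\subsection{A Hard Encoder--Decoder Pair}\label{sec:pair}
We embed a latent coordinate along a direction that rotates rapidly as a function of many other coordinates, which we call carriers. Each carrier contributes little to the rotation, so distances hardly change. A small amount of noise on all the carriers nevertheless randomizes the direction and erases the sign of the coordinate. We then display a one-way function of these signs at an amplitude above the noise level.

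Fix $\alpha\in(0,1]$ and a map $F:\{\pm1\}^\lambda\to\{\pm1\}^\lambda$, where $\lambda=\lfloor k^{\alpha/5}\rfloor$. Put
\[
m=\lambda^4-1,\quad \eta=\frac{20}{\log\lambda},\quad \rho=\lambda^{\pi/40}\log\lambda,\quad \zeta=\frac1{\lambda\log\lambda},\quad a=\lambda^{-1.6},\quad \ell=\lambda^{-1.9}.
\]
Let $\Theta:\R^2\to\R^2$ rotate each $x$ about the origin by the angle $\min\{\pi/2,\ \eta\log_+(\|x\|/\log\lambda)\}$, and write $\Theta(t,0)=(\psi_1(t),\psi_2(t))$. Then $(\psi_1(t),\psi_2(t))=(t,0)$ for $|t|\le\log\lambda$. Moreover $\psi_1(t)=0$ for $|t|\ge\rho$, so $|\psi_1|\le\rho$. For $t\in\R$ and $w\in\R^m$, define
\[
u(w)=m^{-1/2}\big(\cos(w_j/\ell),\sin(w_j/\ell)\big)_{j\le m},\qquad
\Psi(t,w)=\big(\psi_2(t),\ w,\ \psi_1(t)u(w)\big).
\]
For $t\in\R^\lambda$ let $\chi(t)=\min\{1,\min_i|t_i|/\zeta\}$. One block of the decoder is
\[
\Dec_0(t,w_1,\dots,w_\lambda)=\big(\Psi(t_1,w_1),\dots,\Psi(t_\lambda,w_\lambda),\ a\chi(t)F(\sign t)\big).
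\]
It has $\lambda^5$ inputs and at most $3\lambda^5$ outputs. We write $x^{\rm pub}$ for the last $\lambda$ coordinates of a vector $x$ in its output space. The decoder $\Dec:\R^k\to\R^d$ applies $\Dec_0$ to $N=\lfloor k/\lambda^5\rfloor\ge k^{1-\alpha}/2$ disjoint blocks and copies the remaining coordinates. Thus $d\le3k$.

To encode a triple $(c,w,y)$, project $y$ onto the ball of radius $\rho$ to obtain $\bar y$. Return the first coordinate of $\Theta^{-1}(\langle\bar y,u(w)\rangle,c)$, together with $w$. The encoders $\Enc_0$ and $\Enc$ do this for each triple, discard $x^{\rm pub}$, and keep the copied coordinates. All these maps can be evaluated to any precision in polynomial time, given calls to $F$. The gates of a black-box network return these evaluations.

\subsection{Data-Space Denoising by Annealing}
For decoders of smaller distortion, the following algorithm samples the endpoint of the bridge. It uses only values of $\Dec$.

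\begin{algorithm}[H]
\caption{Annealed denoising}\label{alg}
\begin{algorithmic}
\STATE 1. {\bf Input:} $Y\in\R^d$, noise level $\sigma$, integers $J,n$, step size $h$.
\STATE 2. Draw $\widetilde G$. For $0\le j\le J$ put $\theta_j=\sin(\pi j/2J)$, $Y^j=\theta_jY+(1-\theta_j^2)^{1/2}\sigma\widetilde G$, and
\[
\pi_j(z)\propto\exp\big(-\|z\|^2/2-\|Y^j-\theta_j\Dec(z)\|^2/(2\sigma^2)\big).
\]
\STATE 3. Draw $z\sim\pi_0=\mathcal N(0,\mathbf I_k)$.
\STATE 4. For $j=1,\dots,J$, repeat $n$ times: draw $z'\sim\mathcal N(z,h^2\mathbf I_k)$, and move to $z'$ with probability $\frac12\min\{1,\pi_j(z')/\pi_j(z)\}$.
\STATE 5. {\bf Output:} $\widehat Z=z$ and $\Dec(\widehat Z)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We state the lower bounds in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}, and combine them in Section \ref{sec:main}. Both concern the following model.

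\begin{assumption}[Distortion $1+\epsilon$]\label{ass}
The maps $\Dec:\R^k\to\R^d$ and $\Enc:\R^d\to\R^k$ are $(1+\epsilon)$-Lipschitz, $\Enc\circ\Dec$ is the identity, $d\le k^{O(1)}$, and $p_{data}$ is the law of $\Dec(Z)$.
\end{assumption}

\begin{remark}
This is the analogue of the compressibility assumption of \cite{JKL} for a Gaussian latent law, with no reconstruction error and no distribution shift. The latent score is $-z/(1+v)$. The latent bridge, followed by one call to $\Dec$, generates $p_{data}$ exactly. From now on, $q_v$ and $\mathcal L_I$ refer to $p_{data}$ in the data space.
\end{remark}

\subsection{Lower Bounds for Data-Space Diffusion}\label{sec:lower}
Consider the pair of Section \ref{sec:pair} in either of two settings. In the first, $F$ is one-way, and a \emph{small} network is one of size $k^{O(1)}$. In the second, $F$ comes from Proposition \ref{prop:gt}, and a \emph{small} network is a black-box network of size $2^{o(\lambda)}$. In both settings, a polynomial increase in size preserves smallness.

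\begin{lemma}\label{lem:geom}
For large $k$, the pair satisfies Assumption \ref{ass} with $\epsilon=4\eta=O(1/\log k)$.
\end{lemma}

\begin{lemma}\label{lem:hard}
Let $\lambda^{-1.8}\le\sigma\le\lambda^{-1.7}$, let $Y=\Dec_0(t,w)+\sigma G$ with $(t,w)$ standard Gaussian, and let $\widehat x$ be the output of a small network on input $Y$. Then
\[
\mathbb P\big(\dist(\widehat x,\mathrm{range}\,\Dec_0)\le a/8\ \text{ and }\ \|\widehat x^{\rm pub}-Y^{\rm pub}\|_\infty\le a/8\big)=o(1).
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
In both settings the following hold as $k\to\infty$.
\begin{itemize}
\item[(i)] Every small network $\mathbf s$ has $\mathcal L_{[k^{-2},1]}(\mathbf s)\ge k^{1-\alpha}$.
\item[(ii)] Let $\lambda^{-1.8}\le\sigma\le\lambda^{-1.7}$, and let $\widehat X$ be the output of a small network on input $Y\sim q_{\sigma^2}$. Then
\[
\mathbb P\big(\|\widehat X-Y\|_\infty\le\sigma k^{\alpha/100}\ \text{ and }\ \dist(\widehat X,\mathrm{supp}\,p_{data})^2\le k^{1-2\alpha}\big)=o(1).
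\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:clip}
The score networks constructed in \cite{JKL} are clipped coordinatewise, so that $\|\mathbf s(v,y)\|_\infty\le K/\sqrt v$. Run the bridge from $q_{\sigma^2}$ with a small network of this kind, with $K\le k^{\alpha/200}$ and polynomially many Euler steps or steps of \eqref{eq:chain}. The drift moves each coordinate by at most $2K\sigma$. With probability $1-o(1)$, the noise moves each by $O(\sigma\sqrt{\log k})$. Part (ii) therefore gives
\[
W_2^2\big(\mathrm{Law}(\widehat X),p_{data}\big)\ge(1-o(1))\,k^{1-2\alpha},
\]
however the network was trained. Half of this bound holds for a clipped sampler started at a higher noise level, provided its law at level $\sigma$ is within total variation $1/2$ of $q_{\sigma^2}$. For small $\alpha$ both lower bounds are close to the trivial upper bounds: the zero network has score error $O(k\log k)$, and a point mass achieves $W_2^2=O(k)$.
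\end{remark}

\begin{remark}
Part (ii) needs some restriction on the sampler, because an arbitrary circuit could ignore $Y$ and output $\Dec(Z)$. The exact bridge satisfies the restriction, since it moves each coordinate by $O(\sigma\sqrt{\log k})$ with high probability. The starting point is a fresh draw from $q_{\sigma^2}$, as in the analysis of \cite{JKL}; a network could simply memorize its training points. Part (i) restricts only the size of the network.
\end{remark}

\subsection{Upper Bounds for Data-Space Diffusion}\label{sec:upper}
Assumption \ref{ass} gives no control of second derivatives, and the posterior need not be log-concave. We show instead that a smoothed posterior is log-concave at typical points. On its own this would not exclude several distant modes. The next lemma excludes them when the property also holds at every weaker signal strength.

\begin{lemma}[Local to Global]\label{lem:lg}
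Let $X\in\R^k\times\R^d$ be independent of $G$, with $d\le k^{O(1)}$ and $\|X\|\le k^{O(1)}$. Let $\Sigma$ be positive definite with $\|\Sigma\|,\|\Sigma^{-1}\|\le k^{O(1)}$. For $\theta\in[0,1]$, let $e^{-V_\theta(u,y)}$ be the density of $W_\theta=\theta X+\Sigma^{1/2}G$. Suppose that $\mu\ge k^{-O(1)}$ and that, uniformly in $\theta$,
\[
\nabla_u^2V_\theta(W_\theta)\succeq\mu\mathbf I_k\quad\text{w.o.p.}
\]
Then the pair $(U,Y)=W_1$ satisfies $\WP(1/\mu)$.
\end{lemma}

Fix a polynomial bound on $d$. For $\gamma>0$, let $\mathrm H(\gamma)$ be the following statement: the pair $(Z,g(Z)+G)$ satisfies $\WP(O(1))$, uniformly over all $C^1$ maps $g:\R^k\to\R^d$ that are $k^{-\gamma}$-Lipschitz.

\begin{lemma}[Covariance]\label{lem:cov}
Assume $\mathrm H(\gamma)$. For such $g$ and $Y=g(Z)+G$, w.o.p.
\[
\Cov(Z\mid Y)\preceq(1+k^{-0.9\gamma})\mathbf I_k,\qquad \Cov(g(Z)\mid Y)\preceq O(k^{-2\gamma})\mathbf I_d .
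\]
\end{lemma}

\begin{lemma}[Change of Scale]\label{lem:step}
Assume $\mathrm H(\gamma)$. Let $0<\beta\le k^{O(1)}$ and $r^2=1/(1+\beta^2)$. Let $f:\R^k\to\R^d$ be $C^1$ and $\beta k^{-\gamma}$-Lipschitz. Let $B\in\R^{d\times k}$ satisfy $\|B\|\le2$ and $B^\top B+r^2\mathbf I_k\succeq k^{-3\gamma/4}\mathbf I_k$. Put
\[
U=\beta Z+G',\qquad Y=BU+f(Z)+G''.
\]
Then $(Z,Y)$ satisfies $\WP(O(1))$.
\end{lemma}

With $B=0$, this lemma lowers $\gamma$ by a constant factor. One further application, with $B\ne0$, handles the linear part of an almost isometric decoder.

\begin{theorem}\label{thm:wp}
The statement $\mathrm H(\gamma)$ holds for every $\gamma>0$. Moreover, fix $\delta,C>0$ and let Assumption \ref{ass} hold with $\epsilon\le k^{-\delta}$. Then $(Z,\Dec(Z)+\sigma G)$ satisfies $\WP(O(1))$, uniformly in $\sigma\ge k^{-C}$.
\end{theorem}

\begin{theorem}\label{thm:alg}
Under the same hypotheses there are $J,n,1/h\le k^{O(1)}$ such that, on input $Y=\Dec(Z)+\sigma G$, Algorithm \ref{alg} returns $\widehat Z$ with $\TV\big((Y,\widehat Z),(Y,Z)\big)$ negligible.
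\end{theorem}

\subsection{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Fix $\delta,C>0$ and $\alpha\in(0,1]$.
\begin{itemize}
\item[(a)] For every pair satisfying Assumption \ref{ass} with $\epsilon\le k^{-\delta}$, some black-box network of size $k^{O(1)}$ has $\mathcal L_{[k^{-C},k^C]}\le k^{-C}$.
\item[(b)] There are pairs satisfying Assumption \ref{ass} with $\epsilon=O(1/\log k)$ and $d\le3k$ for which Theorem \ref{thm:lower}(i)--(ii) hold for all black-box networks of size at most $\exp(k^{\alpha/6})$.
\item[(c)] If one-way functions exist, there are polynomial-time computable pairs, with the same $\epsilon$ and $d$, for which Theorem \ref{thm:lower}(i)--(ii) hold for all polynomial-size networks.
\item[(d)] If one-way functions do not exist, then for every polynomial-time computable family of $2$-Lipschitz decoders, some polynomial-size networks have $\mathcal L_{[k^{-2},1]}\le k^{-C}$ for infinitely many $k$.
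\end{itemize}
\end{theorem}

\begin{remark}
Parts (a) and (b) are unconditional. In case (a), Proposition \ref{prop:disc} turns the network into a data-space diffusion sampler of polynomial cost. The laws in (b) and (c) are $(1+o(1))$-Lipschitz images of a Gaussian, so they satisfy its logarithmic Sobolev inequality with asymptotically the same constant. Such inequalities therefore do not imply that a score can be represented by a small network.
\end{remark}

\section{Conclusion}\label{sec:con}
An encoder--decoder pair can turn an infeasible diffusion into a trivial one while changing distances by a factor of only $1+O(1/\log k)$. For a Gaussian latent law, it cannot do so when the factor is $1+k^{-\Omega(1)}$. We have not determined what happens between these two ranges, and the degree of the polynomial in part (a) depends on $\delta$. The upper bound uses the Gaussian latent law and the distortion bound on all of $\R^k$. Finally, the pair is treated as already trained, so the cost of pre-training is not addressed.

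\section*{Appendix}
\appendix
Section \ref{app:lower} proves the lower bounds. Sections \ref{app:lg} and \ref{app:ind} prove the weak Poincar\'e inequalities. Section \ref{app:main} proves the algorithmic statements and the main result. Section \ref{app:aux} contains the standard facts that we use.

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Lemma \ref{lem:geom}]
The rotation angle $\vartheta(\|x\|)$ satisfies $s|\vartheta'(s)|\le\eta$. Hence $\Theta$ and $\Theta^{-1}$ are $(1+\eta)$-Lipschitz. We have $\|u\|=1$, and $u$ is $(\ell\sqrt m)^{-1}$-Lipschitz. Since $\ell\sqrt m\sim\lambda^{0.1}$ and $\pi/40<0.1$, the map $\rho u$ is $\eta$-Lipschitz for large $\lambda$. Therefore the two maps
\[
(b,c,w)\mapsto(c,w,b\,u(w))\quad(|b|\le\rho),\qquad (c,w,y)\mapsto(\langle\bar y,u(w)\rangle,c,w)
\]
are $(1+\eta)$-Lipschitz, and the second undoes the first. It follows that $\Psi$ and $\Enc$ are $(1+\eta)^2$-Lipschitz and that $\Enc\circ\Dec$ is the identity.

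The map $a\chi(t)F(\sign t)$ vanishes on the boundary of each orthant. Inside each orthant its Lipschitz constant is at most $a\sqrt\lambda/\zeta=\lambda^{-0.1}\log\lambda\le\eta$. It is thus $\eta$-Lipschitz on $\R^\lambda$. Hence $\Dec$ has Lipschitz constant at most $(1+\eta)^2+\eta\le1+4\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
\textbf{Simulating the input.} The vector $x=\sign t$ is uniform and independent of $(|t_i|)_i$ and $w$. With probability $1-o(1)$ we have $\zeta\le|t_i|\le\log\lambda$ for all $i$. In that case
\[
Y=\big((0,w_i,x_i|t_i|u(w_i))_{i\le\lambda},\ aF(x)\big)+\sigma G .
\]
Define $\widetilde Y$ by the same formula with $x_i|t_i|$ replaced by $|t_i|$. It can be sampled from $F(x)$ alone.

Condition on $t$ and on the noisy carriers $w_{ij}+\sigma G_{ij}$. The $w_{ij}$ are then independent Gaussians of variance at least $\sigma^2/2$. So the $n$th Fourier coefficient of the law of $w_{ij}/\ell$ modulo $2\pi$ has modulus at most $\exp(-n^2\lambda^{0.2}/4)$. Hence these phases are jointly within total variation $O(\lambda^5e^{-\lambda^{0.2}/4})$ of independent uniform phases. For uniform phases, the vectors $u(w_i)$ are independent and symmetric. Consequently
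\[
\TV\big((x,Y),(x,\widetilde Y)\big)=o(1).
\]

\textbf{Recovering a preimage.} Since $\sigma\le a\lambda^{-0.1}$, we have $\|Y^{\rm pub}-aF(x)\|_\infty\le a/8$ with probability $1-o(1)$. Suppose that the event of the lemma also occurs. Choose $(t',w')$ with $\|\widehat x-\Dec_0(t',w')\|\le a/8$. Then
\[
\|\chi(t')F(\sign t')-F(x)\|_\infty\le3/8 .
\]
Thus $F(\sign t')=F(x)$ and $\min_i|t'_i|\ge5\zeta/8$. Also $\|\Enc_0(\widehat x)-(t',w')\|\le a/4=o(\zeta)$. The signs of the $t$-coordinates of $\Enc_0(\widehat x)$ therefore form a preimage of $F(x)$.

Given $F(x)$, we now sample $\widetilde Y$, run the network, apply $\Enc_0$, and output these signs. Sampling $\widetilde Y$ to the precision that the network reads, with total variation error $o(1)$, increases the size only polynomially. So does replacing the encoder and decoder gates by calls to $F$. The resulting circuit inverts $F$ with probability $o(1)$, by one-wayness or by Proposition \ref{prop:gt}. This proves the lemma.
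\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $I=[\lambda^{-10},\lambda^{-3.4}]\subset[k^{-2},1]$. The blocks are independent, so the true score in each block is the score of that block alone. Suppose that some block contributes at most $2$ to $\mathcal L_I(\mathbf s)$. Fill the other coordinates with fresh samples from their law at the current noise level. This gives a small randomized network for one block, with $\mathcal L_I\le2$.

The total variance of a block is at most $4\lambda^5$. Apply Proposition \ref{prop:disc} with $h\asymp\lambda^{-6}$. We obtain a chain \eqref{eq:chain} with polynomially many steps and divergence at most $3$. Its initial noise level $\sqrt{v_0}$ lies in $[\lambda^{-1.8},\lambda^{-1.7}]$.

Consider the event of Lemma \ref{lem:hard}, with $Y$ the first point of a path and $\widehat x$ the last. For the true path it has probability $1-o(1)$. Indeed, with that probability the final noise has norm $O(\lambda^{-2.5})=o(a)$, and each coordinate moves by $O(\lambda^{-1.7}\sqrt{\log\lambda})=o(a)$. By the inequality $\TV\le1-\frac12e^{-\mathrm{KL}}$, the event has probability at least $\frac12e^{-3}-o(1)$ for the chain. The chain is implemented, up to an $o(1)$ error, by a small network with the grid built in. This contradicts Lemma \ref{lem:hard}. Hence every block contributes more than $2$, and $\mathcal L_I(\mathbf s)\ge2N\ge k^{1-\alpha}$.

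(ii) Let $\mathcal A$ be the event $\|\widehat X-Y\|_\infty\le\sigma k^{\alpha/100}$, and note that $\sigma k^{\alpha/100}\le a/8$ for large $k$. Call a block of $\widehat X$ \emph{close} if it lies within $a/8$ of the range of $\Dec_0$. Apply Lemma \ref{lem:hard} to one block, sampling the other coordinates of $Y$ internally. This shows that the expected number of close blocks on $\mathcal A$ is $o(N)$. By Markov's inequality, outside an event of probability $o(1)$, the event $\mathcal A$ implies that at least $N/2$ blocks are not close. In that case
\[
\dist(\widehat X,\mathrm{supp}\,p_{data})^2\ge Na^2/128\ge k^{1-1.64\alpha}/256>k^{1-2\alpha}.\qedhere
\]
\end{proof}

\section{From Local Convexity to Global Mixing}\label{app:lg}
\begin{proof}[Proof of Lemma \ref{lem:lg}]
Up to an additive constant, with $w=(u,y)$,
\[
V_\theta(w)=\tfrac12w^\top\Sigma^{-1}w-\log\E\exp\big(\theta w^\top\Sigma^{-1}X-\tfrac12\theta^2X^\top\Sigma^{-1}X\big).
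\]
The derivatives of the last term are polynomial expressions in moments of bounded variables under a tilted law. Hence $\|\nabla^2V_\theta\|\le\Lambda$ everywhere, where $1\le\Lambda\le k^{O(1)}$. Moreover, on every ball of polynomial radius, $\nabla V$ and $\nabla^2V$ are bounded and Lipschitz in $(\theta,w)$ with polynomial constants.

Fix $R\le k^{O(1)}$ with $\|W_\theta\|\le R$ w.o.p. Choose inverse polynomials $\varrho'\le\varrho\le1$ such that, for $\|w\|\le R+1$:
\begin{itemize}
\item moving $(\theta,w)$ by at most $3\varrho$ changes $\nabla_u^2V$ by at most $\mu/2$;
\item moving $(\theta,w)$ by at most $\varrho'$ changes $\nabla_uV$ by at most $\mu\varrho/4$.
\end{itemize}
For fixed $(\theta,y)$, consider the diffusion
\begin{equation}\label{eq:lang}
\mathrm d\xi_s=-\nabla_uV_\theta(\xi_s,y)\,\mathrm ds+\sqrt2\,\mathrm d\mathbf b_s .
\end{equation}
It preserves the conditional law proportional to $e^{-V_\theta(\cdot,y)}$. Let $T=k/\mu$, and let $K_{\theta,y}$ be its transition kernel over time $T+1$.

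Split $[0,T+1]$ into polynomially many intervals of length $h$. Call a path \emph{good} if it meets two conditions. At every grid time, $\|(\xi_s,y)\|\le R$ and $\nabla_u^2V_\theta(\xi_s,y)\succeq\mu\mathbf I_k$. On every interval, the path stays within $\varrho$ of its value at the left endpoint. Let $\omega_\theta(u,y)$ be the probability that the path started at $u$ is not good.

If $(\xi_0,y)$ has the law of $W_\theta$, so does $(\xi_s,y)$ for every $s$. The first condition then holds w.o.p.\ by a union bound. On each interval, the Brownian motion moves by at most $k\sqrt h$ w.o.p., and the drift is polynomially bounded on the ball of radius $R+1$. Taking $h$ to be a small enough inverse polynomial, we obtain
\begin{equation}\label{eq:omega}
\E\,\omega_\theta(W_\theta)\le\nu .
\end{equation}

\textbf{Step 1: nearby starting points are forgotten.} Suppose that $\|(\theta',y')-(\theta,y)\|\le\varrho'$ and that $u',u''$ lie within $\varrho$ of $u$. We claim that
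\begin{equation}\label{eq:forget}
\TV\big(K_{\theta',y'}(u',\cdot),K_{\theta',y'}(u'',\cdot)\big)\le\omega_\theta(u,y)+\nu .
\end{equation}
Let $\xi$ solve \eqref{eq:lang} from $u$. Let $\xi',\xi''$ solve it with parameters $(\theta',y')$ from $u',u''$, using the same Brownian motion. If $\xi$ is good, then $\nabla_u^2V_{\theta'}(\cdot,y')\succeq\frac\mu2\mathbf I_k$ on the ball of radius $\varrho$ around $\xi_s$, for all $s\le T$. While $\xi'_s$ is in this ball,
\[
\frac{\mathrm d}{\mathrm ds}\|\xi'_s-\xi_s\|\le-\frac\mu2\|\xi'_s-\xi_s\|+\frac{\mu\varrho}4 .
\]
The right side is negative on the boundary, so $\xi'$ never leaves the ball. The same holds for $\xi''$. The ball is convex, so the two paths contract at rate $\mu/2$, and $\|\xi'_T-\xi''_T\|\le2e^{-k/2}$. By \eqref{eq:grad}, the transition laws over the last unit of time differ in total variation by at most $\sqrt\Lambda\,\|\xi'_T-\xi''_T\|$. This proves \eqref{eq:forget}.

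\textbf{Step 2: the starting point is forgotten entirely.} Let $\widetilde W$ be an independent copy of $W_0$. For $0\le j\le J$, put $\theta_j=\sin(\pi j/2J)$ and
\[
(U^j,Y^j)=\theta_j(U,Y)+(1-\theta_j^2)^{1/2}\,\widetilde W .
\]
This vector has the law of $W_{\theta_j}$. For a large enough polynomial $J$, consecutive triples $(\theta_j,U^j,Y^j)$ are w.o.p.\ within $\varrho'$ of each other. Write $K_j=K_{\theta_j,Y^j}$, and define the random measures
\[
Q_j=\delta_{U^j}K_jK_{j+1}\cdots K_J .
\]
Let $\xi$ solve \eqref{eq:lang} with parameters $(\theta_j,Y^j)$ from $U^j$, using a fresh Brownian motion. Kernels contract total variation, and total variation is convex. Hence
\[
\E\,\TV(Q_j,Q_{j+1})\le\E\,\TV\big(K_{j+1}(\xi_{T+1},\cdot),K_{j+1}(U^{j+1},\cdot)\big).
\]
Join the two starting points by the sequence $U^{j+1},\xi_0,\xi_h,\dots,\xi_{T+1}$. Consecutive points are w.o.p.\ within $\varrho$ of each other. Apply \eqref{eq:forget} to each link, with $(\theta,y)=(\theta_j,Y^j)$ and $(\theta',y')=(\theta_{j+1},Y^{j+1})$. The right side is then at most
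\[
2\sum_i\E\,\omega_{\theta_j}(\xi_{ih},Y^j)+\nu .
\]
Each $(\xi_{ih},Y^j)$ has the law of $W_{\theta_j}$, so this is negligible by \eqref{eq:omega}. Summing over $j$ gives $\E\,\TV(Q_0,Q_J)\le\nu$.

Now $Q_J=K_{1,Y}(U,\cdot)$, whereas $Q_0$ is a function of $(Y,\widetilde W)$ alone. Given $(Y,\widetilde W)$, the law of $U$ is its conditional law $\pi_Y$. For $|\phi|\le1$ we have
\[
\Var_{\pi_Y}(K_{1,Y}\phi)\le\int\big(K_{1,Y}\phi(u)-Q_0\phi\big)^2\pi_Y(\mathrm du)\le4\int\TV\big(K_{1,Y}(u,\cdot),Q_0\big)\,\pi_Y(\mathrm du).
\]
Therefore
\begin{equation}\label{eq:mixed}
\E\sup_{|\phi|\le1}\Var_{\pi_Y}(K_{1,Y}\phi)\le\nu .
\end{equation}

\textbf{Step 3: the Poincar\'e constant.} Fix $y$, and let $P_s$ be the semigroup of \eqref{eq:lang} with $\theta=1$. Let $b(y)$ be the $\pi_y$-measure of the set where $\nabla_u^2V_1(\cdot,y)\succeq\mu\mathbf I_k$ fails. By hypothesis, $\E b(Y)\le\nu$.

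For a test function $\phi$, \eqref{eq:grad} gives $\|\nabla P_s\phi\|\le3\sqrt\Lambda$ for all $s$. By \eqref{eq:bochner}, the energy $e(s)=\int\|\nabla P_s\phi\|^2\mathrm d\pi_y$ satisfies
\[
e'(s)\le-2\mu\,e(s)+18\Lambda(\mu+\Lambda)\,b(y).
\]
Thus $e(s)\le e^{-2\mu s}e(0)+k^{O(1)}b(y)$, and
\[
\Var_{\pi_y}\phi=2\int_0^{T+1}e(s)\,\mathrm ds+\Var_{\pi_y}(K_{1,y}\phi)\le\frac{e(0)}\mu+k^{O(1)}b(y)+\Var_{\pi_y}(K_{1,y}\phi).
\]
Together with \eqref{eq:mixed}, this is $\WP(1/\mu)$.
\end{proof}

\section{Induction over Scales}\label{app:ind}
\begin{proof}[Proof of Lemma \ref{lem:cov}]
Put $L=k^{-\gamma}$, and translate so that $g(0)=0$. Let $c=O(1)$ be the constant in $\mathrm H(\gamma)$. W.o.p., both $\Delta_c(\pi_Y)$ and $\int_{\|z\|>k}\|z\|^4\mathrm d\pi_Y$ are negligible. Work on this event. Multiplying by a smooth cutoff between the radii $k$ and $2k$ gives
\begin{equation}\label{eq:pi}
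\Var_{\pi_Y}\phi\le c\int\|\nabla\phi\|^2\mathrm d\pi_Y+\nu
\end{equation}
for all $C^1$ functions with $|\phi|+\|\nabla\phi\|\le k^{O(1)}(1+\|z\|)^2$. Write $M(y)=\Cov(Z\mid Y=y)$. Applying \eqref{eq:pi} to linear functions of $z$ and of $g(z)$, we get $\|M(Y)\|=O(1)$ and $\|\Cov(g(Z)\mid Y)\|=O(L^2)$. The latter is the second claim.

Let $z_c$ and $g_c$ denote $z$ and $g(z)$ centered under $\pi_y$. Since $\pi_y$ is an exponential family in $y$,
\[
\partial_{y_i}M=\int z_cz_c^\top(g_c)_i\,\mathrm d\pi_y .
\]
Put $\Gamma=\sum_i(\partial_{y_i}M)^2$. For a unit vector $v$,
\[
v^\top\Gamma v=\Big\|\int\langle v,z_c\rangle z_cg_c^\top\mathrm d\pi_y\Big\|_{\rm HS}^2\le\|M\|\sup_{\|H\|_{\rm HS}\le1}\Var_{\pi_y}(z_c^\top Hg_c).
\]
The gradient of $z_c^\top Hg_c$ is $Hg_c+(\nabla g)^\top H^\top z_c$. Its mean square is at most
\[
2\|\Cov(g(Z)\mid Y)\|+2L^2\|M\|=O(L^2).
\]
By \eqref{eq:pi}, $\|\Gamma(Y)\|=O(L^2)$ w.o.p. By conditional Jensen, every fixed moment of $\|\Gamma(Y)\|$ is polynomially bounded. Cauchy--Schwarz therefore gives $\E\|\Gamma(Y)\|^q=O_q(L^{2q})$ for every fixed $q$.

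View $M(g(Z)+G)$ as a function of the Gaussian vector $(Z,G)$. The Jacobian of $(Z,G)\mapsto Y$ has squared norm at most $2$. So the sum of the squares of the partial derivatives of this matrix function is at most $2\Gamma(Y)$. By \eqref{eq:matrix},
\[
\E\|M(Y)-\E M(Y)\|^{2q}=O_q(kL^{2q}).
\]
The deviation thus exceeds $k^{-0.9\gamma}$ with probability $O_q(k^{1-0.2\gamma q})$ for every $q$, which is negligible. Finally, $\E M(Y)\preceq\Cov(Z)=\mathbf I_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Translate so that $f(0)=0$. For $\theta\in[0,1]$, put
\[
U_\theta=\theta\beta Z+G',\qquad Y_\theta=BU_\theta+\theta f(Z)+G''.
\]
This pair equals $\theta X+\Sigma^{1/2}G$, where $X=(\beta Z,\ \beta BZ+f(Z))$ and $\Sigma$ is the covariance of $(G',BG'+G'')$. Both $\Sigma$ and $\Sigma^{-1}$ have bounded norm. The density of the pair is proportional to
\[
\E\exp\big(-\tfrac12\|u-\theta\beta Z\|^2-\tfrac12\|y-Bu-\theta f(Z)\|^2\big).
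\]
With $\Xi=\theta(\beta Z-B^\top f(Z))$, differentiation gives
\begin{equation}\label{eq:hess}
\nabla_u^2V_\theta=\mathbf I_k+B^\top B-\Cov(\Xi\mid U_\theta,Y_\theta).
\end{equation}

\textbf{The smaller scale.} Put $r_\theta^2=1/(1+\theta^2\beta^2)\ge r^2$. Given $U_\theta=u$, we can write $Z=z_u+r_\theta\xi$, where $z_u$ is deterministic and $\xi$ is standard Gaussian. Then
\[
Y_\theta-Bu=g(\xi)+G'',\qquad g(\xi)=\theta f(z_u+r_\theta\xi).
\]
Since $\theta\beta r_\theta=(1-r_\theta^2)^{1/2}\le1$, the map $g$ is $k^{-\gamma}$-Lipschitz. Thus $\mathrm H(\gamma)$ and Lemma \ref{lem:cov} apply, uniformly in $u$ and $\theta$. Up to a constant vector, $\Xi=(1-r_\theta^2)^{1/2}\xi-B^\top g(\xi)$. The triangle inequality for standard deviations now gives, w.o.p.,
\begin{equation}\label{eq:xi}
\Cov(\Xi\mid U_\theta,Y_\theta)\preceq\big(1-r_\theta^2+O(k^{-0.9\gamma})\big)\mathbf I_k .
\end{equation}
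At $\theta=1$, rescaling from $\xi$ to $Z$ shows that $(Z,(U,Y))$ satisfies $\WP(cr^2)$ with $c=O(1)$.

\textbf{The larger scale.} Now condition the law of $Z$ on $\|Z\|\le k$. This changes all joint laws negligibly, so it does not affect the $\WP$ statements. Formula \eqref{eq:hess} remains valid. W.o.p.\ the posterior is conditioned on an event of probability $1-\nu$, which multiplies covariances by at most $1/(1-\nu)$. So \eqref{eq:xi} also remains valid. By \eqref{eq:hess}, \eqref{eq:xi} and the hypothesis on $B$, w.o.p.
\[
\nabla_u^2V_\theta\succeq B^\top B+r^2\mathbf I_k-O(k^{-0.9\gamma})\mathbf I_k\succeq\tfrac12r^2\mathbf I_k .
\]
Since $X$ is now polynomially bounded, Lemma \ref{lem:lg} shows that $(U,Y)$ satisfies $\WP(2/r^2)$.

\textbf{Combining the scales.} For a test function $\phi$, let $\bar\phi(u,y)=\E[\phi(Z)\mid U=u,Y=y]$. Then $\nabla_u\bar\phi=\Cov(\phi(Z),\Xi\mid u,y)$, which is polynomially bounded everywhere. Wherever \eqref{eq:xi} holds, Cauchy--Schwarz gives $\|\nabla_u\bar\phi\|^2\le2\Var(\phi\mid u,y)$. Hence, w.o.p.\ over $Y$ and simultaneously for all test functions,
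\begin{align*}
\Var(\phi\mid Y)&=\E[\Var(\phi\mid U,Y)\mid Y]+\Var(\bar\phi\mid Y)\\
&\le(1+4/r^2)\,\E[\Var(\phi\mid U,Y)\mid Y]+\nu\le5c\,\E[\|\nabla\phi\|^2\mid Y]+\nu .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
\textbf{Base case.} Let $d\le k^{C_0}$ and $\gamma\ge C_0+3$. W.o.p.\ we have $\|Z\|\le k$ and $\|G\|\le k\sqrt d$, and $\pi_Y$ gives negligible mass to $\{\|z\|>k\}$. On the ball $\|z\|\le k$, the function $\frac12\|Y-g(z)\|^2$ then varies by at most $(k\sqrt d+2)\cdot2k^{1-\gamma}\le1$. The standard Gaussian restricted to a ball has Poincar\'e constant at most $1$. A perturbation of its log-density with oscillation at most $1$ multiplies this constant by at most $e$ \cite{BGL}. This proves $\mathrm H(\gamma)$.

\textbf{Induction.} Apply Lemma \ref{lem:step} with $B=0$ and $\beta=k^{\gamma/3}$. Then $r^2\ge\frac12k^{-2\gamma/3}\ge k^{-3\gamma/4}$ for large $k$. Thus $\mathrm H(\gamma)$ implies $\mathrm H(2\gamma/3)$. A number of steps independent of $k$ reaches any given positive exponent.

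\textbf{The decoder is almost linear.} Fix a unit vector $v$, and write $\Dec_s(z)=(\Dec(z+sv)-\Dec(z))/s$. By Assumption \ref{ass}, its norm lies between $(1+\epsilon)^{-1}$ and $1+\epsilon$. Since $\Dec_{2s}(z)$ is the average of $\Dec_s(z)$ and $\Dec_s(z+sv)$, the parallelogram law gives
\begin{equation}\label{eq:double}
\|\Dec_{2s}(z)-\Dec_s(z)\|^2\le(1+\epsilon)^2-(1+\epsilon)^{-2}\le5\epsilon .
\end{equation}
Let $\kappa=\exp(-\log^2k)$ and $\overline{\Dec}(z)=\E\Dec(z+\kappa G)$. Then $\|\overline{\Dec}-\Dec\|\le2\kappa\sqrt k$ and $\|\partial_v^2\overline{\Dec}\|\le2/\kappa$. By averaging, \eqref{eq:double} also holds for $\overline{\Dec}$.

At $s=\kappa^2$, the quotient $\overline{\Dec}_s(z)$ is within $\kappa$ of $\partial_v\overline{\Dec}(z)$. After $O(\log^2k)$ doublings we reach a scale $s\ge1/\kappa$. At this scale, $\overline{\Dec}_s(z)-\Dec_s(0)$ is negligible for $\|z\|\le2k$. Therefore
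\[
\|\partial_v\overline{\Dec}(z)-\Dec_s(0)\|=O(k^{-\delta/2}\log^2k)\qquad(\|z\|\le2k).
\]
Put $A=\nabla\overline{\Dec}(0)$. Since $v$ was arbitrary, for large $k$ we have $\frac12\mathbf I_k\preceq A^\top A\preceq2\mathbf I_k$, and $\|\nabla\overline{\Dec}-A\|\le k^{-\delta/3}$ on the ball of radius $2k$.

Let $\Pi$ be a $C^1$, $1$-Lipschitz map into this ball that fixes the ball of radius $k$. The map $f_0=(\overline{\Dec}-A)\circ\Pi$ is $C^1$ and $k^{-\delta/3}$-Lipschitz. For $\sigma\ge k^{-C}$, replacing $\Dec(Z)$ by $AZ+f_0(Z)$ changes the joint law of $Z$ and the observation negligibly.

\textbf{The last step.} Put $S=(\mathbf I_d-AA^\top/4)^{1/2}$, so that $\frac12\mathbf I_d\preceq S^2\preceq\mathbf I_d$. Apply Lemma \ref{lem:step} with
\[
\gamma=\delta/3,\qquad\beta=2/\sigma,\qquad B=S^{-1}A/2,\qquad f=S^{-1}f_0/\sigma .
\]
Its hypotheses hold, because $\|B\|\le1$, $B^\top B\succeq\mathbf I_k/8$, and $f$ is $\beta k^{-\gamma}$-Lipschitz. The observation $Y$ of that lemma satisfies
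\[
\sigma SY=AZ+f_0(Z)+\sigma(AG'/2+SG'').
\]
The vector $AG'/2+SG''$ is standard Gaussian, and $S$ is invertible. This completes the proof.
\end{proof}

\section{Main Result}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:alg}]
The pair $(Z,Y^j)$ has the law of $(Z,\theta_j\Dec(Z)+\sigma G)$. Hence $\pi_j$ is the posterior at noise level $\sigma/\theta_j\ge k^{-C}$. By Theorem \ref{thm:wp} and a union bound, the following hold w.o.p.\ for all $j$:
\begin{itemize}
\item $\Delta_c(\pi_j)\le\nu$, with $c=O(1)$;
\item $\pi_j(\|z\|>k)\le\nu$;
\item $\|\widetilde G\|$ and $\|Y-\Dec(z)\|/\sigma$ are polynomially bounded for $\|z\|\le2k$.
\end{itemize}
Work on this event. On the ball of radius $2k$, the exponent defining $\pi_j$ is polynomially Lipschitz in $z$ and in $j/J$. Choose $J$ so that consecutive exponents differ by at most $1$ there. Choose $h\le1$ so that $\pi_j(z+hg)\ge\pi_j(z)/2$ whenever $\|z\|,\|g\|\le k$.

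Let $\mathsf M_j$ be the kernel of one step at stage $j$, and let $\mathcal E_j$ be its Dirichlet form. For measurable $\phi$ with $|\phi|\le8$, put
\[
\phi_h(z)=\E\phi(z+hG),\qquad \mathcal D=\int\E\big(\phi(z+hG)-\phi(z)\big)^2\pi_j(\mathrm dz).
\]
The choice of $h$ gives $\mathcal D\le8\mathcal E_j(\phi)+\nu$. By Jensen's inequality, $\int(\phi-\phi_h)^2\mathrm d\pi_j\le\mathcal D$. Also
\[
\nabla\phi_h(z)=h^{-1}\E\big[(\phi(z+hG)-\phi(z))G\big],
\]
so $\nabla\phi_h$ is polynomially bounded and $\int\|\nabla\phi_h\|^2\mathrm d\pi_j\le h^{-2}\mathcal D$. Consequently
\[
\Var_{\pi_j}\phi\le2\mathcal D+2\Var_{\pi_j}\phi_h\le K\mathcal E_j(\phi)+\nu,\qquad K\le k^{O(1)}.
\]
The kernel $\mathsf M_j$ is reversible and lazy, so $\Var_{\pi_j}(\mathsf M_j\phi)\le\Var_{\pi_j}\phi-\mathcal E_j(\phi)$. It also preserves the bound $|\phi|\le8$. With $n=\lceil kK\rceil$, iteration gives $\Var_{\pi_j}(\mathsf M_j^n\phi)\le\nu$.

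The law $\pi_{j-1}$ conditioned on $\|z\|\le k$ has a density $\phi\le e^2/(1-\nu)\le8$ with respect to $\pi_j$. After $n$ steps its density is $\mathsf M_j^n\phi$. Hence $\TV(\pi_{j-1}\mathsf M_j^n,\pi_j)\le\nu$. These errors add over the $J$ stages, and $\pi_J$ is the law of $Z$ given $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) On input $(v,y)$, run Algorithm \ref{alg} independently $R$ times with $\sigma=\sqrt v$. Replace any output $\widehat Z_i$ of norm greater than $k$ by $0$, and put
\[
\mathbf s(v,y)=\frac1v\Big(\frac1R\sum_{i\le R}\Dec(\widehat Z_i)-y\Big).
\]
We have $\tr\Cov(\Dec(Z))\le4k$. By Theorem \ref{thm:alg} and Tweedie's formula, the mean squared score error is at most $v^{-2}(4k/R+\nu)$. A large enough polynomial $R$ gives the bound. Finite precision is harmless: rounding errors in the state accumulate additively, and the logarithms of the acceptance ratios are polynomially Lipschitz on the region visited. With $k$ bits after the binary point, all acceptance decisions agree w.o.p.\ with those of the exact algorithm.

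Parts (b) and (c) are the two settings of Lemma \ref{lem:geom} and Theorem \ref{thm:lower}, since $k^{\alpha/6}=o(\lambda)$.

(d) We use the theorem of Impagliazzo and Luby \cite{IL}. Suppose that one-way functions do not exist, let $H$ be polynomial-time computable, and fix an inverse-polynomial accuracy. Then, for infinitely many input lengths, polynomial-size circuits sample a uniform input $\omega$ conditionally on $H(\omega)$, to that accuracy in joint total variation.

Translate so that $\Dec(0)=0$. Let $X=\Dec(Z)$ with $Z$ conditioned on $\|Z\|\le k$. The conditioning changes posterior means negligibly in mean square. Let $v$ be uniform on $[k^{-2},1]$, and let $Q$ be $(v,Y_v)$ rounded to precision $2^{-k}$. The pair $(X,Q)$ can be sampled in polynomial time up to negligible error. Apply the theorem to the map from the random bits to $Q$, padded to all input lengths, and average polynomially many samples of $X$. This computes $\E[X\mid Q]$ to any prescribed inverse-polynomial accuracy in mean square.

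Since $X$ is polynomially bounded, $(v,y)\mapsto\E[X\mid Y_v=y]$ is polynomially Lipschitz on balls of polynomial radius. It therefore differs negligibly from $\E[X\mid Q]$ in mean square. Tweedie's formula completes the proof.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
\begin{lemma}[{\cite[Chapters 3 and 4]{BGL}}]
Let $\pi\propto e^{-V}$ be a probability law, with $V$ smooth and $\|\nabla^2V\|\le\Lambda$. Let $P_s$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$. For bounded $\phi$,
\begin{equation}\label{eq:grad}
\|\nabla P_s\phi\|\le e^{\Lambda s}\sup\|\nabla\phi\|,\qquad \|\nabla P_s\phi\|\le2\sqrt\Lambda\,\sup|\phi|\quad(s\ge1/\Lambda).
\end{equation}
For a test function $\phi$, the energy $e(s)=\int\|\nabla P_s\phi\|^2\mathrm d\pi$ satisfies $\frac{\mathrm d}{\mathrm ds}\Var_\pi(P_s\phi)=-2e(s)$ and
\begin{equation}\label{eq:bochner}
e'(s)\le-2\int\langle\nabla P_s\phi,\nabla^2V\,\nabla P_s\phi\rangle\,\mathrm d\pi .
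\end{equation}
\end{lemma}

\begin{lemma}[\cite{Pis,LP}]
Let $M$ be a $C^1$ function of a standard Gaussian vector, with values in the symmetric matrices and with finite moments. For every integer $q\ge1$ there is $C_q$, depending only on $q$, such that
\begin{equation}\label{eq:matrix}
\E\tr(M-\E M)^{2q}\le C_q\,\E\tr\Big(\sum_i(\partial_iM)^2\Big)^q .
\end{equation}
\end{lemma}
This is Pisier's Gaussian inequality for the convex function $\tr(\cdot)^{2q}$, followed by the noncommutative Khintchine inequality.

\begin{proof}[Proof of Proposition \ref{prop:disc}]
The process $\xi_\tau=\tau Y_{1/\tau}$ is a Brownian motion with drift $X$. In its own filtration, its drift is the martingale $\bar X_\tau=\E[X\mid\xi_\tau]$. Put
\[
\widehat X_\tau=Y_{1/\tau}+\tau^{-1}\mathbf s(1/\tau,Y_{1/\tau}),\qquad e(\tau)=\E\|\widehat X_\tau-\bar X_\tau\|^2 .
\]
By Tweedie's formula, $\int e(\tau)\,\mathrm d\tau=\mathcal L_I(\mathbf s)$. In each cell, choose $\tau_i=1/v_i$ at which $e$ is at most its average over that cell. In these coordinates, \eqref{eq:chain} uses the constant drift $\widehat X_{\tau_i}$ on $[\tau_i,\tau_{i+1}]$, an interval of length at most $2h$. By Girsanov's bound and the orthogonality of martingale increments, the divergence is at most
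\[
h\sum_i\big(\E\|\bar X_{\tau_{i+1}}-\bar X_{\tau_i}\|^2+e(\tau_i)\big)\le h\tr\Cov(X)+\mathcal L_I(\mathbf s).\qedhere
\]
\end{proof}

\end{document}
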